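\documentclass[a4paper,11pt]{article}
\usepackage[margin=22mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem,algorithm,float,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newcommand{\Ssym}{\mathbb S}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\G}{\mathcal G}
\newcommand{\Sch}{\mathcal H}
\newcommand{\Q}{\mathcal Q}
\newcommand{\Nlong}{\mathcal N_{\mathrm{long}}}
\newcommand{\bX}{\mathbf X}
\newcommand{\bS}{\mathbf S}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\op}{\mathrm{op}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\LWSS}{\textnormal{\textsc{LWSS}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
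\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\algtext*{EndIf}
\algtext*{EndFor}
\algtext*{EndWhile}

\title{A Leverage-Weighted Subspace-Search Method for Semidefinite Programming with
Polylogarithmically Many Factorizations and $\widetilde O((m\min\{m,n\})^{1/3})$
Back-Solves per Digit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An interior-point iteration for semidefinite programming (SDP) factorizes a
Karush--Kuhn--Tucker (KKT) matrix and then performs back-solves with the factors.
For an $n$-by-$n$ matrix variable, the one-factorization arc-search method of Yamashita
and Yang needs $O(n\log(1/\varepsilon))$ operations of each kind. The best standard
methods need $O(\sqrt n\log(1/\varepsilon))$.
We propose a leverage-weighted subspace-search method (\LWSS) whose iterates lie in the
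same wide neighborhood of the same homogeneous self-dual embedding.
For every SDP with $m$ independent equality constraints, it reduces the homogeneous
complementarity and residuals by the factor $\varepsilon$ with an expected number of
$O(\log^2n\,\log(n/\varepsilon))$ factorizations.
Each factorization serves only $\widetilde O((m\min\{m,n\})^{1/3})$ back-solves.
This number is $\widetilde O(n^{2/3})$ for $m=O(n)$, and it is smaller than $n$ by a
polynomial factor unless $m=n^{2-o(1)}$.
The method factorizes a running average of Schur complements, weighted so that the
leverage of the constraints is evenly spread, and minimizes a barrier over the span of
all directions computed with the factors. A matrix chaining argument shows that few of
these directions meet high curvature.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Semidefinite programs (SDPs) are a basic modeling tool in control and in convex
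relaxation \cite{VB}, and interior-point methods are the usual way to solve them
accurately. Such a method handles the constraint data through two operations. It forms
and factorizes a Karush--Kuhn--Tucker (KKT) matrix or its Schur complement, and it
performs back-solves with the factors. We ask how few factorizations suffice when the
number of back-solves must also stay small.

The homogeneous self-dual (HSD) embedding \cite{YTM,dKRT,PS} is a convenient setting for
this question because it supplies a starting point for every instance. Let $n$ be the
order of the matrix variable, $m$ the number of equality constraints, and $\nu=n+1$.
Yamashita and Yang \cite{YY} recently gave an HSD arc-search method, OFAS, that uses one
factorization and five right-hand sides per iteration. Their main theorem
\cite[Theorem~4.7]{YY} states that the iterates stay in a wide neighborhood
$\Nlong(\gamma)$ and reach accuracy $\varepsilon$ in $O(\nu\log(1/\varepsilon))$
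iterations.

Smaller iteration bounds are known. Short-step methods take
$O(\sqrt\nu\log(1/\varepsilon))$ iterations \cite{NT}, and Li and Terlaky \cite{LT}
obtained this bound in a wide neighborhood by extending the method of Ai and Zhang
\cite{AZ}. For linear programming (LP), the weighted path of Lee and Sidford \cite{LS}
gives $\widetilde O(\sqrt m)$ iterations per digit, and Song and Zhang \cite{SZ} develop
a matrix version of their barrier for SDP. Here and below, $\widetilde O$ hides powers of
$\log\nu$. The fast SDP algorithms in \cite{JKLPS,HJSTZ,Fast} keep the
$\widetilde O(\sqrt n)$ short steps and reduce their amortized cost.

Other work extracts more progress from one factorization. Examples are multiple
centrality correctors \cite{Gondzio}, lazy Hessians \cite{DCJ}, and first-order methods
rescaled at a central point \cite{XF}. Vladu \cite{Vladu} replaces the Hessian by an
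updated preconditioner. The closest result is that of Jiang, Kyng, and Z\"ocklein
\cite{JKZ}, who reduce the gap of an LP by a constant factor with one matrix inversion.
Their recentering procedure samples coordinates and relies on the separability of the LP
barrier. We know of no earlier SDP method that combines polylogarithmically many
factorizations per digit with a number of back-solves polynomially smaller than
$\min\{m,n\}$.

We obtain such a method by replacing the search along an arc with a search over a
subspace. Each back-solve adds one direction, orthogonal to the earlier ones. In LP, a
slack variable that approaches zero raises the curvature in only one direction. In SDP,
a single small eigenvalue can raise it in $\min\{m,n\}$ directions, so orthogonality
alone does not help. We therefore choose the factorized matrix so that a
\emph{leverage matrix} of the constraints is bounded. The resulting algorithm is called
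the leverage-weighted subspace-search method (\LWSS).

The paper makes three contributions. Write
\[
 \Upsilon:=\bigl(m\min\{m,n\}\bigr)^{1/3}.
\]
\begin{enumerate}[label=(\roman*),leftmargin=2.5em,itemsep=0.15em]
\item We show that, under the leverage bound, subspace search solves a regularized
 barrier problem of radius $R$ with $\widetilde O(R^{2/3})$ back-solves. The usual
 estimate for an accelerated gradient method is proportional to $R$.
\item We give an averaging rule for Schur complements that preserves the leverage bound
 and brings the radius down to $R=\widetilde O(\Upsilon^{3/2})$. Each update costs one
 factorization.
\item We prove that \LWSS{} generates HSD iterates in $\Nlong(\gamma)$ and reduces the
 progress measure of \cite{YY} from $\Q_0$ to $\varepsilon$ with
 \[
  O\bigl(\log^2\nu\,\log(\nu\Q_0/\varepsilon)\bigr)\ \text{factorizations}
  \quad\text{and}\quad
  \widetilde O\bigl(\Upsilon\log(\nu\Q_0/\varepsilon)\bigr)\ \text{back-solves}
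 \]
 in expectation (Theorem~\ref{thm:main}). Compared with \cite{YY}, the factor $\nu$
 becomes polylogarithmic in the first count and $\widetilde O(\Upsilon)$ in the second.
 Note that $\Upsilon\le\min\{m^{2/3},n\}$.
\end{enumerate}

Several ingredients come from earlier work. Minimizing over the span of past gradients is
classical \cite{NY,NZ}. The exponent $2/3$, together with a dyadic control of the movement
of the iterates, appears in the work of Karmarkar, O'Carroll, and Sidford on matrix games
with vector variables \cite{KOS}. Our chaining step is a matrix form of the
Rademacher--Menshov argument. Weighting constraints by leverage is due to Vaidya
\cite{Vaidya} and Lee and Sidford \cite{LS}, and our penalty term is a matrix analogue of
the potentials used for packing problems \cite{PST}.

Section~\ref{sec:framework} fixes the setting and the operations that are counted.
Section~\ref{sec:method} describes \LWSS{}, and Section~\ref{sec:analysis} analyzes it.
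Section~\ref{sec:cost} bounds the remaining arithmetic, and Section~\ref{sec:conclusion}
concludes. Two technical lemmas are proved in the appendix.

\section{The HSD Setting and Leverage Matrices of Schur Complements}
\label{sec:framework}

\subsection{The HSD System and Its Central Points}

We write $U\bullet V=\tr(UV)$ on the space $\Ssym^n$ of symmetric matrices,
$\norm\cdot$ for the Euclidean or Frobenius norm, and $\norm\cdot_\op$ for the spectral
norm. For $H\succ0$, let $\norm u_H=(u^THu)^{1/2}$. Given $C\in\Ssym^n$, $b\in\R^m$ with
$m\ge1$, and a linear map $\A:\Ssym^n\to\R^m$, consider the pair
\[
 \min\{C\bullet X:\A(X)=b,\ X\succeq0\},\qquad
 \max\{b^Ty:\A^*(y)+S=C,\ S\succeq0\}.
\]

\begin{assumption}[Independent constraints]
\label{ass:onto}
The adjoint $\A^*$ is injective. In particular, $m\le n(n+1)/2$.
\end{assumption}

For $W=(X,y,S,\tau,\kappa)$, define the residual map
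\[
 \Psi(W)=(R_{\rm p},R_{\rm d},R_{\rm g})
 :=\bigl(\A(X)-b\tau,\ \A^*(y)+S-C\tau,\ C\bullet X-b^Ty+\kappa\bigr)
\]
and the matrices $\bX:=\diag(X,\kappa)$ and $\bS:=\diag(S,\tau)$ of order $\nu$. The
point $W$ is \emph{interior} if $\bX,\bS\succ0$. As in \cite{YY}, for a fixed
$\gamma\in(0,1)$ we use
\begin{gather*}
 \mu(W):=\bX\bullet\bS/\nu,\qquad
 \Q(W):=\max\{\mu(W),\norm{R_{\rm p}},\norm{R_{\rm d}},|R_{\rm g}|\},\\
 \Nlong(\gamma):=\{W\text{ interior}:\lambda_{\min}(\bX\bS)\ge\gamma\mu(W)\}.
\end{gather*}
The initial point is $W_0=(I,0,I,1,1)$, and $\Q_0:=\Q(W_0)$.

It is convenient to keep the residual fixed and let the complementarity grow. Define the
affine space $\mathcal W:=\{W:\Psi(W)=\Psi(W_0)\}$. We use three standard facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=3em,itemsep=0.1em]
\item If $\Psi(W)=0$, then $\bX\bullet\bS=0$ \cite[Lemma~4.1(ii)]{YY}. Hence
 \begin{equation}
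  (\bX-\bX')\bullet(\bS-\bS')=0\qquad(W,W'\in\mathcal W).
  \label{eq:orth}
 \end{equation}
\item The HSD KKT system with Nesterov--Todd scaling is nonsingular at every interior
 point \cite[Lemma~3.3]{YY}.
\item For every $\sigma\ge1$ there is an interior point $W(\sigma)\in\mathcal W$ with
 $\bX\bS=\sigma I$. It is $\sigma$ times the HSD central point with parameter
 $1/\sigma$; see \cite{PS} and \cite[Section~2.2]{YY}.
\end{enumerate}
An interior point $W\in\mathcal W$ is \emph{$\sigma$-centered} if all eigenvalues of
$\bX\bS$ lie in $[\gamma\sigma,\sigma]$. In that case $W^\circ:=W/\mu(W)$ satisfies
\begin{equation}
 W^\circ\in\Nlong(\gamma),\qquad
 \Psi(W^\circ)=\mu(W^\circ)\Psi(W_0),\qquad
 \Q(W^\circ)=\mu(W^\circ)\Q_0\le\frac{\Q_0}{\gamma\sigma},
 \label{eq:normalize}
\end{equation}
because $\mu(W^\circ)=1/\mu(W)$ and $\gamma\sigma\le\mu(W)\le\sigma$.

\subsection{Factorizations, Back-Solves, and Leverage}
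\label{subsec:model}

Let $\G:\R^M\to\Ssym^\nu$ be linear and injective, so that $M\le\nu^2$. For $Z,Y\succ0$,
define the symmetric matrix $\Sch(Z,Y)$ of order $M$ by
\[
 u^T\Sch(Z,Y)u:=Z\bullet\bigl(\G(u)Y^{-1}\G(u)\bigr).
\]
This is the Schur complement of the HKM search direction \cite{HRVW}. In our application
$M=m+1$, and $\G$ is $-\A^*$, up to a congruence, with one more variable and one more
diagonal entry.

A \emph{factorization} consists of forming one such Schur complement, possibly adding a
multiple of the previously stored matrix, and computing a Cholesky factor.
A \emph{back-solve} is a solve with the current factor together with $O(1)$ applications
of $\A$ and $\A^*$. By the usual block elimination, an HSD KKT system costs one
factorization and $O(1)$ back-solves. The method accesses $\A$ in no other way. Its
remaining work is bounded in Section~\ref{sec:cost}. As in \cite{YY}, arithmetic is exact.

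For $H\succ0$ of order $M$ and $Y\succ0$ of order $\nu$, define the \emph{leverage matrix}
\[
 \Lambda_H(Y):=\sum_{a,b=1}^M(H^{-1})_{ab}\,\G(e_a)Y^{-1}\G(e_b)
 =\sum_{a=1}^M\G(q_a)Y^{-1}\G(q_a),
\]
where $(e_a)$ is the standard basis and $(q_a)$ is any $H$-orthonormal basis. In each of
$H$ and $Y$, this matrix is order-reversing and homogeneous of degree $-1$. We call
$(H,Y)$ \emph{compatible} if $\Lambda_H(Y)\preceq Y$. Choosing $q_1$ parallel to $u$ shows
that a compatible pair satisfies
\begin{equation}
 -\norm u_H\,Y\preceq\G(u)\preceq\norm u_H\,Y\qquad(u\in\R^M).
 \label{eq:inner}
\end{equation}
These notions are unchanged if a congruence is applied to $\G$ and $Y$ and the dual
congruence to $Z$. We use this freely to make one given matrix equal to $I$.

\section{Subspace Search with Leverage-Weighted Factorizations}
\label{sec:method}

The core of \LWSS{} is a solver for a barrier problem in $M$ variables. We describe that
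solver first and then use it to take a long HSD step.

\subsection{The Barrier Subproblem and Its Weighted Model}

Let $G(u):=I+\G(u)$ and $c\in\R^M$, and consider the minimization of
\begin{equation}
 f(u):=c^Tu-\log\det G(u)\qquad\text{over }\{u:G(u)\succ0\}.
 \label{eq:f}
\end{equation}
The solver has a positive integer parameter $p$. We set
\begin{equation}
 \eta:=\frac1{100p},\qquad
 R:=16\eta^{-7}\sqrt{M\min\{M,\nu\}},\qquad
 T:=\bigl\lceil(200p^2R)^{2/3}\bigr\rceil,
 \label{eq:parameters}
\end{equation}
and require
\begin{equation}
 2^p\ge(\nu/\eta)^{10}.
 \label{eq:p}
\end{equation}
This holds once $p$ exceeds a fixed multiple of $\log\nu$. It implies $1+2R\le2^p$, and it
will absorb lower-order terms without further comment. The powers of $\eta$ are not
optimized.

\begin{assumption}[Conditioning of the subproblem]
\label{ass:Z}
There is a matrix $Z$ with $c=\G^*(Z)$ and $2^{-p}I\preceq Z\preceq2^pI$.
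\end{assumption}

The solver does not need to know $Z$. We shall verify this assumption for the subproblems
that matter, so it does not restrict the SDP. It guarantees that $f$ has a minimizer
$u^*$, whose value we denote by $f^*$.

The solver works in \emph{cycles}, with one factorization in each. At the start of cycle
$i$ it holds a point $u_i$, a metric $H_i$, a matrix $Y_i$, and an error level $g_i$.
The matrix $Y_i$ is meant to lie between $\Lambda_{H_i}(Y_i)$ and $G_i:=G(u_i)$. The upper
bound is enforced by the penalty
\[
 \pi(G,Y):=\tr\bigl[(G^{-1}Y)^p\bigr],
\]
which decreases in $G$ and increases in $Y$. The initial values are
\begin{equation}
 u_0=0,\qquad Y_0=I/2,\qquad H_0=4\nu\,\G^*\G,\qquad g_0=2^{3p}.
 \label{eq:init}
\end{equation}
We set $g_{i+1}:=g_i$ for $i<\eta^{-2}$ and $g_{i+1}:=(1-\eta/2)g_i$ for $i\ge\eta^{-2}$.
With $\lambda_i:=\eta^5g_i/\nu$, the metric is updated by
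\begin{equation}
\begin{aligned}
 Z_i&:=(1+\lambda_i)G_i^{-1}+pg_i\,(G_i^{-1}Y_i)^pG_i^{-1},\\
 \bar Y_i&:=(1-\eta)Y_i+\tfrac\eta2G_i,\\
 H_{i+1}&:=(1-\eta)H_i+\frac{M}{\eta^4g_i}\,\Sch(Z_i,\bar Y_i).
\end{aligned}
\label{eq:H}
\end{equation}
After factorizing $H_{i+1}=LL^T$, we draw $\eta^{-3}$ independent vectors $z=L^{-T}\xi$
with $\xi$ uniform on $\{\pm1\}^M$. Let $\widehat\Lambda_i$ be the average of the matrices
$\G(z)\bar Y_i^{-1}\G(z)$. Its expectation is
$\Lambda_i:=\Lambda_{H_{i+1}}(\bar Y_i)$. We set
\begin{equation}
 Y_{i+1}:=(1-\eta)\bigl(\bar Y_i+12\eta\widehat\Lambda_i\bigr).
 \label{eq:Y}
\end{equation}
The next point $u_{i+1}$ is an approximate minimizer of the model
\begin{equation}
 F_{i+1}(u):=f(u)+g_{i+1}\pi(G(u),Y_{i+1})
 -\lambda_{i+1}\log\det\bigl(G_i^{-1}G(u)\bigr)
 +\frac{g_{i+1}}{R^2}\norm{u-u_i}_{H_{i+1}}^2.
 \label{eq:F}
\end{equation}
Dropping the index $i+1$ and writing $v_0=u_i$, this model has the form
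\begin{equation}
\begin{gathered}
 F(v)=\text{affine}+\tr\varphi\bigl(\widehat G(v)\bigr)+\frac g{R^2}\norm{v-v_0}_H^2,\\
 \widehat G(v):=Y^{-1/2}G(v)Y^{-1/2},\qquad
 \varphi(s):=-(1+\lambda)\log s+gs^{-p}.
\end{gathered}
\label{eq:spectral}
\end{equation}
It is strongly convex and tends to infinity at the boundary of its domain.

\subsection{Subspace Search and the Barrier Solver}

In Algorithm~\ref{alg:search}, inner products, norms, and gradients refer to the metric
$H$. Thus one gradient costs one back-solve. Let $v_j$ denote the exact minimizer of $F$
on $v_0+V_j$. The restriction of $F$ to this affine space is determined by the stored
values $\G(q_l)$ and $c^Tq_l$ for $l<j$, so minimizing it requires no access to $\A$.

\begin{algorithm}[H]
\caption{Subspace search with one factorization}
\label{alg:search}
\begin{algorithmic}[1]
\Require A function $F$ of the form \eqref{eq:spectral} and a Cholesky factor of $H$
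\State $V_0\gets\{0\}$, $\epsilon\gets2^{-5p}g$
\For{$j=0,1,\ldots,(4p+1)T-1$}
 \State Minimize $F$ on $v_0+V_j$ approximately, obtaining $\tilde v_j$ with
 $\norm{\nabla F(\tilde v_j)-\nabla F(v_j)}_H\le\epsilon$ \label{line:sub}
 \State If $\norm{\nabla F(\tilde v_j)}_H\le\eta^2g/R$, \Return $\tilde v_j$
 \label{line:stop}
 \State Let $q_j$ be the normalized component of $\nabla F(\tilde v_j)$ orthogonal to
 $V_j$, and set $V_{j+1}\gets V_j+\R q_j$
\EndFor
\State \Return $v_0$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Barrier solver}
\label{alg:barrier}
\begin{algorithmic}[1]
\Require $\G$, $c$, and $p$ satisfying \eqref{eq:p}
\State Initialize by \eqref{eq:init} and set $i\gets0$
\While{$g_i>2^{-p}$}
 \State Form $H_{i+1}$ by \eqref{eq:H} and factorize it
 \State Sample $\widehat\Lambda_i$ and form $Y_{i+1}$ by \eqref{eq:Y}
 \State Obtain $u_{i+1}$ by applying Algorithm~\ref{alg:search} to $F_{i+1}$, and set
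 $i\gets i+1$
\EndWhile
\State \Return $u_i$
\end{algorithmic}
\end{algorithm}

Since $(1-\eta/2)^{\eta^{-2}}\le e^{-50p}$, Algorithm~\ref{alg:barrier} performs at most
$2\eta^{-2}=O(p^2)$ cycles on any input. Each cycle uses one factorization and
\begin{equation}
 O(\eta^{-3}+pT)=O\bigl(p^7(M\min\{M,\nu\})^{1/3}\bigr)
 \label{eq:count}
\end{equation}
back-solves. The output always satisfies $G(u)\succ0$.

\subsection{The HSD Step and the LWSS Algorithm}
\label{subsec:step}

Let $W'$ be $\sigma'$-centered and put $\sigma:=\nu\sigma'$. We seek a $\sigma$-centered
point. For fixed $\tau$ this is essentially a barrier problem in $y$, so we locate $\tau$
by bisection.

After a congruence, which can be applied implicitly, assume $S'=I$. Let
$\mathcal R:=\operatorname{range}\A^*$, let $C_\perp$ be the projection of $C$ onto
$\mathcal R^\perp$, and let $B\in\mathcal R$ satisfy $\A(B)=b/\sigma$. One factorization
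gives both matrices. Define
\[
 h:=\bigl(1/\tau'+\norm B+\norm{C_\perp}\bigr)^{-1},\qquad \rho:=2\nu^2/\gamma.
\]
The map $W\mapsto(X/\sigma,S)$ is a bijection from the points of $\mathcal W$ with
$\tau=\tau'+s$ onto the \emph{slice}
\[
 \Sigma(s):=(X'/\sigma+sB+\mathcal R^\perp)\times(I+sC_\perp+\mathcal R).
\]
Indeed, $y$ and $\kappa$ are then determined by the residual equations.

Let $K$ be a sufficiently large power of $\nu$, with an exponent that depends only on
$\gamma$ and is fixed by Lemma~\ref{lem:good}. Let $p=O(\log\nu)$ satisfy \eqref{eq:p}
and $2^p\ge K^2$. For a trial value $s$ with $\tau:=\tau'+s>0$, we apply
Algorithm~\ref{alg:barrier} in the variables $u=(y,t-1)$ to
\begin{equation}
 G(u)=\diag\bigl(I+(1-t)sC_\perp-\A^*(y),\ t\bigr),\qquad
 c^Tu=-(X'/\sigma+sB)\bullet\A^*(y)+K(t-1).
 \label{eq:aux}
\end{equation}
The artificial variable $t$ provides the starting point $G(0)=I$, and its price $K$ drives
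it toward zero. Let $\widehat S$ be the leading $n$-by-$n$ block of $G$ at the output, and
put $\widehat\bS:=\diag(\widehat S,\tau)$.

One more factorization gives two Newton points. The \emph{full Newton point}
$W^+\in\mathcal W$ solves
\begin{equation}
 \bX/\sigma+\widehat\bS^{-1}\bS\,\widehat\bS^{-1}=2\widehat\bS^{-1}.
 \label{eq:newton}
\end{equation}
It is unique by (F2), applied at a point with cone variables
$(\sigma\widehat\bS^{-1},\widehat\bS)$. The \emph{slice Newton point}
$\bar W\in\mathcal W$ has $\bar\tau=\tau$ and solves only the leading block of
\eqref{eq:newton}. Let $\bar D:=\widehat S^{-1/2}\bar S\widehat S^{-1/2}-I$. In
coordinates where $\widehat S=I$, the slice Newton point is $(I-\bar D,I+\bar D)$, and
\begin{equation}
 \bar D=\operatorname{proj}_{\mathcal R^\perp}(S-I)-\operatorname{proj}_{\mathcal R}(Z-I)
 \qquad\text{for every }(Z,S)\in\Sigma(s).
 \label{eq:Dbar}
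\end{equation}
In particular, $\bar W$ exists and is unique. Set $\beta:=\sqrt{1-\gamma}/12$.

\begin{algorithm}[H]
\caption{One HSD step of \LWSS}
\label{alg:step}
\begin{algorithmic}[1]
\Require A $\sigma'$-centered point $W'$; put $\sigma=\nu\sigma'$
\State $\mathcal I\gets[-2\nu\rho h,\,2\nu\rho h]$ \label{line:sweep}
\For{$p+1$ trials}
 \State Let $s$ be the midpoint of $\mathcal I$, and set $\tau\gets\tau'+s$
 \If{$\tau>0$}
  \State Apply Algorithm~\ref{alg:barrier} to \eqref{eq:aux}, and compute $W^+$ and
  $\bar W$
  \State If $W^+$ is $\sigma$-centered, \Return $W^+$
 \EndIf
 \If{$\tau>0$ and $\norm{\bar D}\le\beta$}
  \State Keep the left half of $\mathcal I$ if $\tau\bar\kappa>\sigma$, and the right
  half otherwise \label{line:sign}
 \Else
  \State Keep the left half of $\mathcal I$ if $s>0$, and the right half otherwise
  \label{line:zero}
 \EndIf
\EndFor
\State Restart from line~\ref{line:sweep} with new random samples
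\end{algorithmic}
\end{algorithm}

\LWSS{} starts from the $1$-centered point $W^{(0)}:=W_0$ and obtains $W^{(k+1)}$ from
$W^{(k)}$ by Algorithm~\ref{alg:step}. Its HSD iterates are
$W_k:=W^{(k)}/\mu(W^{(k)})$.

\section{Long-Step Analysis of LWSS}
\label{sec:analysis}

We analyze the three algorithms in order. We then combine the estimates into the
complexity theorem and pass to the original SDP.

\subsection{The Number of Back-Solves in the Subspace Search}

For $\varphi$ in \eqref{eq:spectral}, let $x(s):=-\varphi'(s)=(1+\lambda)/s+pgs^{-p-1}$.
The first lemma says that the Bregman divergence controls the square root of the
gradient. It is proved in Appendix~\ref{app:root}.

\begin{lemma}[Square roots of gradients]
\label{lem:root}
For $U,U'\succeq I/2$,
\[
 \norm{x(U)^{1/2}-x(U')^{1/2}}^2
 \le4p\bigl(\tr\varphi(U)-\tr\varphi(U')-\varphi'(U')\bullet(U-U')\bigr).
\]
\end{lemma}

\begin{proposition}[Termination of the subspace search]
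\label{prop:search}
Let $F$ have the form \eqref{eq:spectral} with $(H,Y)$ compatible, and put
$\Gamma:=Y^{-1/2}\Lambda_H(Y)Y^{-1/2}\preceq I$. Suppose that
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $F(v_0)-\min F\le2g$;
\item $\widehat G(v)\succeq I/2$ whenever $F(v)\le F(v_0)$;
\item $x(\widehat G(v_0))\bullet\Gamma\le5pg$.
\end{enumerate}
Then Algorithm~\ref{alg:search} returns in line~\ref{line:stop}.
\end{proposition}

\begin{proof}
Suppose not, and let $J:=(4p+1)T$. Since $\nabla F(v_j)\perp V_j$, the component of
$\nabla F(\tilde v_j)$ in $V_j$ has norm at most $\epsilon<\eta^2g/R$. Hence
$q_0,\ldots,q_{J-1}$ are well defined and orthonormal, so $J\le M<2^p$. The other
component is a multiple of $q_j$ within distance $\epsilon$ of $\nabla F(v_j)$. Therefore
\begin{equation}
 \norm{\nabla F(v_j)-a_jq_j}_H\le\epsilon,\qquad
 a_j:=\langle q_j,\nabla F(v_j)\rangle_H.
 \label{eq:aj}
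\end{equation}
Write $\Delta_j:=F(v_j)-\min F$, $N_j:=x(\widehat G(v_j))^{1/2}$, and
$B_j:=Y^{-1/2}\G(q_j)Y^{-1/2}$. Orthonormality gives $\sum_jB_j^2\preceq\Gamma$.

\emph{Step 1: a common bound for the gradients.}
For $l\le j$, the gradient $\nabla F(v_j)$ is orthogonal to $v_l-v_j$. Thus the Bregman
divergence of $F$ between $v_l$ and $v_j$ equals $\Delta_l-\Delta_j$. By (b) and
Lemma~\ref{lem:root},
\begin{equation}
 \norm{N_l-N_j}^2\le4p(\Delta_l-\Delta_j),\qquad
 \norm{v_l-v_j}_H^2\le\frac{R^2}g(\Delta_l-\Delta_j).
 \label{eq:pyth}
\end{equation}
For a dyadic interval $\mathcal D=[l,j]=[a2^r,(a+1)2^r]\subseteq[0,J]$, put
$N_{\mathcal D}:=N_j-N_l$. There are at most $p$ lengths $2^r$, and for each of them
\eqref{eq:pyth} telescopes. With (a), this gives
$\sum_{\mathcal D}\norm{N_{\mathcal D}}^2\le8p^2g$. Every $N_j$ is the sum of $N_0$ and at
most $p$ of the matrices $N_{\mathcal D}$. The inequality
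$(\sum_{a=1}^rA_a)^2\preceq r\sum_aA_a^2$ for symmetric matrices yields
\[
 N_j^2\preceq\Xi:=(p+1)\Bigl(N_0^2+\sum_{\mathcal D}N_{\mathcal D}^2\Bigr)
 \qquad(0\le j\le J).
\]
By (c) and $\Gamma\preceq I$, we have
$\Xi\bullet\Gamma\le(p+1)(5p+8p^2)g\le16p^3g$. Consequently,
\begin{equation}
 \sum_{j<J}\norm{B_j(N_j+N_{j+1})}^2\le4\sum_{j<J}B_j^2\bullet\Xi\le64p^3g.
 \label{eq:chain}
\end{equation}

\emph{Step 2: the gradient norms are summable.}
Since $q_j\perp\nabla F(v_{j+1})$,
\[
 a_j=\langle q_j,\nabla F(v_j)-\nabla F(v_{j+1})\rangle_H
 =\tr\bigl[B_j(N_{j+1}+N_j)(N_{j+1}-N_j)\bigr]
 +\frac{2g}{R^2}\langle q_j,v_j-v_{j+1}\rangle_H.
\]
By \eqref{eq:pyth},
\[
 |a_j|\le\Bigl(2\sqrt p\,\norm{B_j(N_j+N_{j+1})}+\frac{2\sqrt g}R\Bigr)
 \sqrt{\Delta_j-\Delta_{j+1}}.
\]
Fix $l\le J-T$. The Cauchy--Schwarz inequality, \eqref{eq:chain}, and $T\le M\le R^2$ give
\begin{equation}
 \sum_{j=l}^{l+T-1}|a_j|\le18p^2\sqrt{g\Delta_l}.
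 \label{eq:suma}
\end{equation}

\emph{Step 3: $T$ directions halve the error.}
Let $v^*$ minimize $F$, and put $b_j:=\langle q_j,v_l-v^*\rangle_H$. Bessel's inequality
and strong convexity give $\sum_jb_j^2\le\norm{v_l-v^*}_H^2\le R^2\Delta_l/g\le2R^2$.
Hence some $j\in[l,l+T)$ satisfies both
\[
 |a_j|\le\frac{54p^2\sqrt{g\Delta_l}}T\qquad\text{and}\qquad
 b_j^2\le\frac{3R^2\Delta_l}{gT},
\]
because each inequality fails for at most a third of these indices. By convexity,
$\nabla F(v_j)\perp v_j-v_l$, and \eqref{eq:aj},
\[
 \Delta_{l+T}\le\Delta_j\le\langle\nabla F(v_j),v_l-v^*\rangle_H
 \le|a_jb_j|+2\epsilon R
 \le\frac{94p^2R}{T^{3/2}}\Delta_l+2\epsilon R
 \le\frac{\Delta_l}2+2\epsilon R.
\]
For $j=4pT$ we obtain $\Delta_j\le2^{1-4p}g+4\epsilon R\le4\cdot2^{-4p}g$. Then
\eqref{eq:aj} and \eqref{eq:suma} give
\[
 \norm{\nabla F(\tilde v_j)}_H\le|a_j|+2\epsilon\le38p^22^{-2p}g\le\eta^2g/R.
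\]
The algorithm would have returned at this step, which is a contradiction.
\end{proof}

\subsection{Estimates for the Weighted Cycles}

Assumption~\ref{ass:Z} is in force in this subsection. Define the potential and the level
sets
\[
 P_i:=f(u_i)-f^*+g_i\pi(G_i,Y_i),\qquad \Omega_i:=\{u:f(u)\le f^*+g_i\}.
\]
If $P_i\le g_i$, then $u_i\in\Omega_i$ and $\pi(G_i,Y_i)\le1$, so $Y_i\preceq G_i$.

The update \eqref{eq:H} gives $H_{i+1}\succeq(1-\eta)H_i$ and
$\bar Y_i\succeq(1-\eta)Y_i$. If $(H_i,Y_i)$ is compatible, it follows that
\begin{equation}
 \Lambda_i\preceq(1-\eta)^{-2}Y_i\preceq(1-\eta)^{-3}\bar Y_i.
 \label{eq:Lambda}
\end{equation}
The update also gives $\Sch(Z_i,\bar Y_i)\preceq(\eta^4g_i/M)H_{i+1}$, and every sample
has $\norm z_{H_{i+1}}^2=M$. Hence
\begin{equation}
 Z_i\bullet\widehat\Lambda_i\le\eta^4g_i,\qquad Z_i\bullet\Lambda_i\le\eta^4g_i.
 \label{eq:cheap}
\end{equation}
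This is the purpose of the update: the amount added to $Y_i$ is small wherever the penalty
is sensitive to it. We call the sample of cycle $i$ \emph{accurate} if
$-\bar Y_i/2\preceq\widehat\Lambda_i-\Lambda_i\preceq\bar Y_i/2$. The next lemma is proved
in Appendix~\ref{app:sample}.

\begin{lemma}[Sampling the leverage matrix]
\label{lem:sample}
If $(H_i,Y_i)$ is compatible, then, conditionally on the earlier cycles, the sample of
cycle $i$ is accurate with probability at least $1-2^{-p}$.
\end{lemma}

\begin{lemma}[Progress in one cycle]
\label{lem:cycle}
Suppose that $(H_i,Y_i)$ is compatible, $P_i\le g_i$, and the sample is accurate. Then
$(H_{i+1},Y_{i+1})$ is compatible, and Algorithm~\ref{alg:search} returns $u_{i+1}$ in
line~\ref{line:stop}. Moreover,
\begin{equation}
 P_{i+1}+\frac{g_{i+1}}{2R^2}\norm{u_{i+1}-u_i}_{H_{i+1}}^2
 \le(1-\vartheta)P_i+(\vartheta^2+5\eta^4)g_i
 \label{eq:progress}
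\end{equation}
holds for $\vartheta=0$. It also holds for $\vartheta=\eta$ if
$\norm{u^*-u_i}_{H_{i+1}}\le R$.
\end{lemma}

\begin{proof}
Assume $G_i=I$. Omit the index $i+1$ from $F,H,Y,g,\lambda$, and put
$E:=12\eta\widehat\Lambda_i$.

\emph{Compatibility.} Accuracy and \eqref{eq:Lambda} give
$0\preceq E\preceq24\eta\bar Y_i$ and
\[
 (1-\eta)^{-2}\Lambda_i
 =12\eta\Lambda_i+\bigl((1-\eta)^{-2}-12\eta\bigr)\Lambda_i
 \preceq E+\bigl(6\eta+(1-\eta)^{-5}-12\eta\bigr)\bar Y_i
 \preceq E+\bar Y_i.
\]
Here we used $(1-\eta)^{-5}\le1+6\eta$. Since $Y\succeq(1-\eta)\bar Y_i$, we conclude that
\begin{equation}
 \Lambda_H(Y)\preceq(1-\eta)^{-1}\Lambda_i\preceq Y.
 \label{eq:compatible}
\end{equation}

\emph{An upper bound on the model.} The Lieb--Thirring inequality states that
$\tr[(A^{1/2}A'A^{1/2})^p]\le\tr[A^p(A')^p]$ for $A,A'\succeq0$
\cite[Section~IX.2]{Bhatia}. Apply it with $A=\bar Y_i$ and
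$A'=I+\bar Y_i^{-1/2}E\bar Y_i^{-1/2}$. As $(1+s)^p\le1+2ps$ for $0\le s\le1/p$,
\[
 \tr[(\bar Y_i+E)^p]\le\tr\bar Y_i^p+2p\,\bar Y_i^{p-1}\bullet E.
\]
The matrix $\bar Y_i$ is a convex combination of $Y_i$ and $I/2$. Comparing eigenvalues,
\[
 \tr\bar Y_i^p\le(1-\eta)\tr Y_i^p+\eta\nu2^{-p},\qquad
 pg_i\bar Y_i^{p-1}\preceq2pg_i\bigl(Y_i^p+2^{-p}I\bigr)\preceq2Z_i,
\]
where the last step uses $pg_i2^{-p}\le\lambda_i$. By \eqref{eq:cheap},
$4Z_i\bullet E\le48\eta^5g_i$. Therefore
\begin{equation}
 g_i\tr[(\bar Y_i+E)^p]\le(1-\eta)g_i\pi(G_i,Y_i)+2\eta^4g_i.
 \label{eq:penalty}
\end{equation}
Let $\tilde u:=u_i+\vartheta(u^*-u_i)$, with $\vartheta$ as in the statement. Then
$G(\tilde u)\succeq(1-\eta)I$, so $\pi(G(\tilde u),Y)\le\tr[(\bar Y_i+E)^p]$. At
$\tilde u$, the last two terms of \eqref{eq:F} are at most $\eta^4g_i$ and
$\vartheta^2g_i$. Convexity of $f$ and \eqref{eq:penalty} give
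\begin{equation}
 F(\tilde u)-f^*\le(1-\vartheta)P_i+(\vartheta^2+3\eta^4)g_i.
 \label{eq:upper}
\end{equation}

\emph{A lower bound on the model.} Let $r:=\norm{u-u_i}_H$. Since $Y\preceq2I$,
\eqref{eq:inner} gives $G(u)\preceq(1+2r)I$. Also
$\log(1+2r)\le\log(1+2R)+r/R\le p+r/R$. The last two terms of \eqref{eq:F} therefore sum
to at least $g(r^2/R^2-\eta^5p-\eta^5r/R)$. Hence
\begin{equation}
 F(u)\ge f(u)+g\pi(G(u),Y)+\frac{gr^2}{2R^2}-\eta^4g.
 \label{eq:lower}
\end{equation}

\emph{The search.} By \eqref{eq:upper} with $\vartheta=0$, we have
$F(u_i)-f^*\le3g/2$. With \eqref{eq:lower}, this proves condition (a) of
Proposition~\ref{prop:search}. It also shows that $F(v)\le F(u_i)$ implies
$\pi(G(v),Y)\le2$ and hence $\widehat G(v)\succeq2^{-1/p}I$, which proves (b). For (c),
write
\[
 x(\widehat G(u_i))=\widehat G(u_i)^{-1}+\lambda\widehat G(u_i)^{-1}
 +pg\,\widehat G(u_i)^{-p-1}.
\]
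The first term contributes
$G_i^{-1}\bullet\Lambda_H(Y)\le Z_i\bullet\Lambda_H(Y)\le2\eta^4g_i$, by
\eqref{eq:cheap} and \eqref{eq:compatible}. The other two contribute at most their traces,
which are bounded by $2\lambda\nu$ and $4pg$. The sum is at most $5pg$.

Thus the search returns in line~\ref{line:stop}, and strong convexity gives
$F(u_{i+1})\le\min F+\eta^4g/4$. Combining this with \eqref{eq:upper} and
\eqref{eq:lower} proves \eqref{eq:progress}.
\end{proof}

To use $\vartheta=\eta$, we need the level set to be small in the current metric. For
$i\ge1$, let $d_i$ be the diameter of $\Omega_{i-1}$ in the norm $\norm\cdot_{H_i}$.

\begin{lemma}[Contraction of the diameter]
\label{lem:diameter}
Let $i\ge1$. Suppose that $(H_i,Y_i)$ is compatible, $P_i\le g_i$, and
\begin{equation}
 \norm{c-\G^*(Z_i)}_{H_i^{-1}}\le3g_i/R.
 \label{eq:certificate}
\end{equation}
Then $d_{i+1}^2\le(1-\eta/2)\max\{d_i,R\}^2$.
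\end{lemma}

\begin{proof}
Assume $G_i=I$, and put $d:=\max\{d_i,R\}$ and $a:=g_id/R\ge g_i$. Write $Z_i=I+Z'$, where
$Z'=\lambda_iI+pg_iY_i^p$ has trace at most $(p+1)g_i$.

Let $u\in\Omega_i$ and $U:=\G(u-u_i)\succ-I$. Both $u$ and $u_i$ lie in
$\Omega_i\subseteq\Omega_{i-1}$, so $\norm{u-u_i}_{H_i}\le d$. By \eqref{eq:certificate},
\[
 g_i\ge f(u)-f(u_i)\ge Z_i\bullet U-3a-\log\det(I+U).
\]
Adding $\tr Z'$ gives
\begin{equation}
 \bigl[\tr U-\log\det(I+U)\bigr]+Z'\bullet(I+U)\le(p+5)a\le2pa.
 \label{eq:mass}
\end{equation}
Both terms on the left are nonnegative.

We bound $w:=1+\norm U_\op$ in two ways. First, \eqref{eq:inner} and $Y_i\preceq I$ give
$w\le2d$. Second, \eqref{eq:mass} gives $\lambda_i\tr(I+U)\le2pa$, so
$w\le2+2pa/\lambda_i$. Thus
\[
 w\le\frac dR\min\{2R,\eta^{-6}\nu\}.
\]
Every eigenvalue $s$ of $U$ satisfies $s^2\le2w(s-\log(1+s))$ and $s^2\le w(2+s)$. Use the
first inequality for the part $I$ of $Z_i$ and the second for $Z'$. With \eqref{eq:mass},
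this gives $Z_i\bullet U^2\le6pwa$. Since $\bar Y_i\succeq\eta I/2$,
\[
 (u-u_i)^T\Sch(Z_i,\bar Y_i)(u-u_i)\le12pwa/\eta\le wa/\eta^2.
\]
For the difference of two points of $\Omega_i$, the same quadratic form is at most
$4wa/\eta^2$. By \eqref{eq:H},
\[
 d_{i+1}^2\le(1-\eta)d^2+4M\eta^{-6}\min\{2R,\eta^{-6}\nu\}\,\frac{d^2}{R^2}.
\]
The choice of $R$ in \eqref{eq:parameters} makes the last term at most $\eta d^2/2$. Use
the first entry of the minimum when $M\le\nu$ and the second when $M>\nu$.
\end{proof}

\begin{proposition}[Accuracy of the barrier solver]
\label{prop:barrier}
Under Assumption~\ref{ass:Z}, the output $u$ of Algorithm~\ref{alg:barrier} satisfies
$f(u)-f^*\le2^{-p}$ with probability at least $1-\eta^2$.
\end{proposition}

\begin{proof}
We first check the initial state. The squares of the elements of an orthonormal basis of
$\Ssym^\nu$ sum to $\frac{\nu+1}2I$. Hence $\Lambda_{H_0}(Y_0)\preceq I/2=Y_0$. Up to an
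additive constant, $f(u)$ equals $\sum_s(s-1-\log s)\ge0$, summed over the eigenvalues $s$
of $ZG(u)$. At $u=0$ this sum is at most $\nu(2^p+p)\le2^{2p}$. Consequently,
\[
 P_0\le2^{2p}+g_0\nu2^{-p}\le g_0/2.
\]
On $\Omega_0$ the sum is at most $2g_0$, so each $s$ is at most $4g_0+2$ and
$0\prec G(u)\preceq2^{4p+3}I$. Also $Z_0\preceq g_0I$ and $\bar Y_0=I/2$, so
$H_1\preceq(4\nu+2M\eta^{-4})\G^*\G\preceq2^p\G^*\G$. Therefore $d_1^2\le2^{11p}$.

We claim that, if the samples of cycles $0,\ldots,i-1$ are accurate, then:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $(H_i,Y_i)$ is compatible and $P_i\le g_i$;
\item $P_i\le(1/2+5i\eta^4)g_0$ if $i\le\eta^{-2}$;
\item \eqref{eq:certificate} holds if $i\ge1$.
\end{enumerate}
Assume this up to index $i$, and let sample $i$ be accurate. Lemma~\ref{lem:cycle} gives
compatibility at index $i+1$.

If $i<\eta^{-2}$, use \eqref{eq:progress} with $\vartheta=0$. Its right-hand side is at
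most $(1/2+5(i+1)\eta^4)g_0\le g_{i+1}$. If $i\ge\eta^{-2}$, repeated use of
Lemma~\ref{lem:diameter} gives
\[
 d_{i+1}^2\le\max\{e^{-50p}d_1^2,R^2\}=R^2.
\]
Since $u_i,u^*\in\Omega_i$, we may take $\vartheta=\eta$. The right-hand side of
\eqref{eq:progress} is then at most $(1-\eta+\eta^2+5\eta^4)g_i\le g_{i+1}$.

In both cases (i) and (ii) follow, and so does
$\norm{u_{i+1}-u_i}_{H_{i+1}}\le\sqrt2R$. The Euclidean gradient of $F_{i+1}$ at $u_{i+1}$
is
\[
 c-\G^*(Z_{i+1})+\frac{2g_{i+1}}{R^2}H_{i+1}(u_{i+1}-u_i).
\]
Its $H_{i+1}^{-1}$-norm is at most $\eta^2g_{i+1}/R$ by line~\ref{line:stop}. This proves
(iii), since $2\sqrt2+\eta^2<3$, and completes the induction.

By the claim and Lemma~\ref{lem:sample}, the first inaccurate sample occurs in a given
cycle with probability at most $2^{-p}$. So all samples are accurate with probability at
least $1-2\eta^{-2}2^{-p}\ge1-\eta^2$. In that event the output satisfies
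$f(u_i)-f^*\le P_i\le g_i\le2^{-p}$.
\end{proof}

\subsection{Termination of the HSD Step}

We return to the notation of Section~\ref{subsec:step}. Let $W^*:=W(\sigma)$ and
$s^*:=\tau^*-\tau'$. By \eqref{eq:orth},
\[
 \bX^*\bullet\bS'+\bX'\bullet\bS^*=\bX^*\bullet\bS^*+\bX'\bullet\bS'\le2\nu\sigma.
\]
Here $\bX^*=\sigma(\bS^*)^{-1}$ and
$\gamma\sigma'(\bS')^{-1}\preceq\bX'\preceq\sigma'(\bS')^{-1}$. In the coordinates with
$S'=I$, it follows that
\begin{equation}
 \tau^*/\tau'\text{ and all eigenvalues of }S^*,\ X^*/\sigma,\ X'/\sigma
 \text{ lie in }[1/\rho,\rho].
 \label{eq:rho}
\end{equation}
The matrices $s^*B$ and $s^*C_\perp$ are orthogonal projections of $(X^*-X')/\sigma$ and
$S^*-I$. Hence $|s^*|/h\le(1+2\sqrt n)\rho\le2\nu\rho$, and the initial interval of
Algorithm~\ref{alg:step} contains $s^*$.

For a trial with $\tau>0$, measure the distance from $\widehat\bS$ to the target by
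\[
 \chi^2:=-\bigl((\bS^*)^{-1}-\widehat\bS^{-1}\bigr)\bullet(\bS^*-\widehat\bS),
 \qquad\chi\ge0.
\]
The next lemma holds whether or not the barrier solver has succeeded.

\begin{lemma}[The two Newton tests]
\label{lem:tests}
If $\chi\le4\beta$, then $W^+$ is $\sigma$-centered. If $\chi>4\beta$ and
$\norm{\bar D}\le\beta$, then $(\tau\bar\kappa-\sigma)(s^*-s)<0$.
\end{lemma}

\begin{proof}
Use coordinates with $\widehat\bS=I$, and put $V:=\bS^*-(\bS^*)^{-1}$. Then
$\chi^2=\sum_r(r+1/r-2)$, summed over the eigenvalues $r$ of $\bS^*$. Since
$(r-1/r)^2=(r+1/r-2)(r+1/r+2)$, we have $\norm V\le\chi(\chi+2)$.

By \eqref{eq:newton}, $(\bX^+/\sigma,\bS^+)=(I-D,I+D)$ for some symmetric $D$. Applying
\eqref{eq:orth} to $W^*$ and $W^+$ gives
\[
 -\chi^2+D\bullet V-\norm D^2=0,
\]
so $\norm D\le\norm V$. If $\chi\le4\beta$, then $\norm D\le3\chi\le\sqrt{1-\gamma}$. Thus
$W^+$ is interior, and $\bX^+\bS^+/\sigma=I-D^2$ has its eigenvalues in $[\gamma,1]$.

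For the second statement, extend $\bar D$ by a zero last diagonal entry and put
$\zeta:=\tau\bar\kappa/\sigma-1$. Then $\bar\bX/\sigma=I-\bar D+\zeta e_\nu e_\nu^T$ and
$\bar\bS=I+\bar D$. Applying \eqref{eq:orth} to $W^*$ and $\bar W$ gives
\[
 \zeta\,(\tau^*/\tau-1)=-\chi^2+\bar D\bullet V-\norm{\bar D}^2
 \le-\chi\bigl((1-\beta)\chi-2\beta\bigr)<0.\qedhere
\]
\end{proof}

Call a trial value $s$ \emph{close} if $|s-s^*|\le h/K$. Call it \emph{good} if it is
close or lies in the closed interval between $0$ and $s^*$.

\begin{lemma}[Good trial values]
\label{lem:good}
Let $K\ge2\nu\rho$ be a sufficiently large power of $\nu$, with an exponent depending only
on $\gamma$. If $s$ is good, then $\tau>0$, and with probability at least $1-\eta^2$ both
of the following hold: $\norm{\bar D}\le\beta$, and $\chi\le4\beta$ if $s$ is close.
\end{lemma}

\begin{proof}
We use the coordinates with $S'=I$. The symbol $\poly$ denotes powers of $\nu$ whose
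exponents depend only on $\gamma$, and not on $K$. Note that $\norm{sC_\perp}\le2\nu\rho$.

The slice $\Sigma(s)$ contains a pair $(Z_s,S_s)$ with all eigenvalues in
$[1/(2\rho),2\rho]$. If $s$ lies between $0$ and $s^*$, take a convex combination of
$(X'/\sigma,I)$ and $(X^*/\sigma,S^*)$. If $s$ is close, add $(s-s^*)(B,C_\perp)$ to the
latter pair, which moves each matrix by at most $1/K$. In both cases the eigenvalue bounds
and $\tau>0$ follow from \eqref{eq:rho}.

Problem \eqref{eq:aux} satisfies $c=\G^*(Z)$ with
\[
 Z:=\diag\bigl(Z_s,\ K+sZ_s\bullet C_\perp\bigr).
\]
For large $K$ the last entry lies in $[K/2,2K]$, so Assumption~\ref{ass:Z} holds. Let
$G^\circ=\diag(S^\circ,t^\circ)$ be the value of $G$ at the minimizer. Stationarity says
that $Z-(G^\circ)^{-1}$ is orthogonal to the range of $\G$. That range contains
$\diag(\mathcal R,0)$, so
\begin{equation}
 \bigl((S^\circ)^{-1},\ S^\circ+t^\circ sC_\perp\bigr)\in\Sigma(s).
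 \label{eq:pair}
\end{equation}
It also contains $\diag(S_s,0)-G^\circ$, so
\[
 Z\bullet G^\circ+(S^\circ)^{-1}\bullet S_s=\nu+Z_s\bullet S_s\le\poly.
\]
Hence $\norm{S^\circ}$ and $\norm{(S^\circ)^{-1}}$ are at most $\poly$, and
$t^\circ\le\poly/K$.

Now assume that the output $u$ satisfies $f(u)-f^*\le2^{-p}\le K^{-2}$. By
Proposition~\ref{prop:barrier}, this has probability at least $1-\eta^2$. By
stationarity, $f(u)-f^*=\sum_r(r-1-\log r)$, summed over the eigenvalues $r$ of
$(G^\circ)^{-1}G(u)$. Thus each $r$ is $1+O(1/K)$. Together with \eqref{eq:pair}, this
shows that the pair $(\widehat S^{-1},\widehat S)$ has norm at most $\poly$ and lies within
$\poly/K$ of $\Sigma(s)$. Passing to the coordinates with $\widehat S=I$ costs another
factor $\poly$. Then \eqref{eq:Dbar} gives $\norm{\bar D}\le\poly/K$.

If $s$ is close, then $((S^*)^{-1},S^*)$ also has norm at most $\poly$ and lies within
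$2/K$ of $\Sigma(s)$. The two components of a difference of points of $\Sigma(s)$ are
orthogonal. Hence the leading block contributes at most $\poly/K$ to $\chi^2$. So does the
last entry, because $|\tau-\tau^*|\le\rho\tau^*/K$. Both conclusions follow for large $K$.
\end{proof}

\begin{proposition}[Success of the bisection]
\label{prop:bisection}
Each sweep of $p+1$ trials in Algorithm~\ref{alg:step} returns a $\sigma$-centered point
with probability at least $1/2$.
\end{proposition}

\begin{proof}
With probability at least $1-(p+1)\eta^2\ge1/2$, the conclusions of Lemma~\ref{lem:good}
hold at every good trial of the sweep. Suppose that they do and that the sweep does not
return. We show that $s^*$ stays in $\mathcal I$.

If line~\ref{line:sign} is executed, then $W^+$ was rejected. Lemma~\ref{lem:tests} gives
$\chi>4\beta$ and shows that the correct half is kept. If line~\ref{line:zero} is
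executed, then $s$ is not good. In particular $s\ne0$, and $s^*<s$ if $s>0$, while
$s^*>s$ if $s<0$. Again the correct half is kept.

At the last trial, $|s-s^*|\le2\nu\rho h\,2^{-p}\le h/K$. Lemmas~\ref{lem:good} and
\ref{lem:tests} then show that $W^+$ is accepted, which is a contradiction.
\end{proof}

\subsection{Factorization and Back-Solve Complexity of LWSS}

\begin{theorem}[Complexity of LWSS]
\label{thm:main}
Let Assumption~\ref{ass:onto} hold and fix $\gamma\in(0,1)$. With probability one, every
step of \LWSS{} terminates, and for all $k\ge0$,
\[
 W_k\in\Nlong(\gamma),\qquad \Psi(W_k)=\mu(W_k)\Psi(W_0),\qquad
 \Q(W_k)\le\frac{\Q_0}{\gamma\,\nu^k}.
\]
For $0<\varepsilon<\Q_0$, the expected number of factorizations needed to reach
$\Q(W_k)\le\varepsilon$ is
\[
 O\Bigl(\log^2\nu\,\log\frac{\nu\Q_0}\varepsilon\Bigr).
\]
Each factorization is used for at most
\[
 O\bigl((m\min\{m,n\})^{1/3}\log^7\nu\bigr)
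\]
back-solves. The constants depend only on $\gamma$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:bisection}, each call of Algorithm~\ref{alg:step} ends after at
most two sweeps in expectation. It tests its output before returning it, so $W^{(k)}$ is
$\nu^k$-centered. The three displayed properties follow from \eqref{eq:normalize}. In
particular, $\lceil\log(\Q_0/(\gamma\varepsilon))/\log\nu\rceil$ steps suffice.

A sweep has $p+1$ trials, and each trial uses $O(p^2)$ factorizations. Since
$p=O(\log\nu)$, a step uses $O(\log^3\nu)$ factorizations in expectation. Multiplying by
the number of steps gives the first bound. The second bound is \eqref{eq:count} with
$M=m+1$.
\end{proof}

\begin{remark}[A deterministic variant]
One may replace $\widehat\Lambda_i$ by $\Lambda_i$. Then \eqref{eq:cheap} still holds and
accuracy is automatic, so the bounds of Theorem~\ref{thm:main} hold deterministically.
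This variant evaluates one leverage matrix per factorization in addition to the counted
operations. For dense data, that has the same order of cost as the factorization.
\end{remark}

\begin{remark}[Several semidefinite blocks]
If the data are block diagonal, so are all matrices of order $n$ or $\nu$ formed by the
method. Theorem~\ref{thm:main} therefore applies with $n$ equal to the sum of the block
orders.
\end{remark}

\subsection{Normalized Accuracy for the Original SDP}

Following \cite{YY}, let $\Q_{\rm SDP}(W)$ be the largest of $\norm{R_{\rm p}}/\tau$,
$\norm{R_{\rm d}}/\tau$, $X\bullet S/\tau^2$, and $|C\bullet X-b^Ty|/\tau$. Every interior
point satisfies \cite[Proposition~4.9]{YY}
\begin{equation}
 \Q_{\rm SDP}(W)\le\Q(W)/\tau+\nu\Q(W)/\tau^2.
 \label{eq:QSDP}
\end{equation}
Our residuals are exactly proportional to $\mu(W_k)$, so the classical argument of
\cite{YTM} bounds $\tau_k$ from below. The bounded optimal sets assumed in
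\cite[Theorem~4.11]{YY} are not needed.

\begin{corollary}[Recovery of an approximate solution]
Suppose also that the SDP has an optimal primal--dual solution
$(X^\star,y^\star,S^\star)$ with zero gap, and let $r:=1+\tr X^\star+\tr S^\star$. For
$0<\delta<1$, \LWSS{} reaches $\Q_{\rm SDP}(W_k)\le\delta$ within the bounds of
Theorem~\ref{thm:main} for $\varepsilon=\gamma^2\delta/(2\nu r^2)$.
\end{corollary}

\begin{proof}
Write $\mu_k=\mu(W_k)$. The map $\Psi$ vanishes at $W_k-\mu_kW_0$, at
$(X^\star,y^\star,S^\star,1,0)$, and at their sum. Applying (F1) to these three points
gives
\[
 X_k\bullet S^\star+X^\star\bullet S_k+\kappa_k=r\mu_k.
\]
Thus $\kappa_k\le r\mu_k$. Since $\tau_k\kappa_k\ge\gamma\mu_k$, we obtain
$\tau_k\ge\gamma/r$. Now \eqref{eq:QSDP} gives
$\Q_{\rm SDP}(W_k)\le2\nu r^2\Q(W_k)/\gamma^2$.
\end{proof}

\section{Computational Cost of the Subspace Problems}
\label{sec:cost}

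Theorem~\ref{thm:main} counts every access to $\A$. It remains to bound the work in
line~\ref{line:sub} of Algorithm~\ref{alg:search}. We charge $O(\nu^3)$ operations for a
symmetric eigenvalue decomposition.

Consider a cycle to which Lemma~\ref{lem:cycle} applies, and let
\[
 \mathcal C:=\{v\in v_0+V_j:\widehat G(v)\succeq I/2,\ \norm{v-v_0}_H\le2R\}.
\]
This convex set contains $v_j$, by condition (b) and \eqref{eq:pyth}. It also contains the
ball of radius $1/4$ about $v_0$ in $v_0+V_j$, by \eqref{eq:inner} and
$\widehat G(v_0)\succeq2^{-1/p}I$. On $\mathcal C$, the Hessian of $F$ in the metric $H$
lies between $2g/R^2$ and $2g/R^2+\nu\varphi''(1/2)$. The upper bound is $2^{O(p)}g$
because $g\ge2^{-p-1}$. Hence $F$ varies by at most $2^{O(p)}g$ on $\mathcal C$, and an
error of $2^{-O(p)}g$ in the function value gives the accuracy required in
line~\ref{line:sub}.

Vaidya's cutting-plane method \cite{Vaidya} minimizes a convex function on a
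$j$-dimensional convex body to relative accuracy $\epsilon'$ with
$O(j\log(j\alpha/\epsilon'))$ gradient or separation queries, where $\alpha$ is the ratio
of the outer and inner radii. It uses $O(j^3)$ further operations per query. Here this
means $O(jp)$ queries, each answered from the stored matrices in $O(\nu^3+j\nu^2)$
operations. In any cycle that exceeds this budget, the search may stop and return $v_0$
without affecting the analysis.

Since $j=\widetilde O(\Upsilon)$ and $\Upsilon\le n$, the subspace problems of one cycle
cost $\widetilde O(\Upsilon^2n^3)$ operations in total. For dense data and classical matrix
multiplication, a whole cycle costs
\[
 \widetilde O\bigl(mn^3+m^2n^2+m^3+\Upsilon^2n^3\bigr).
\]
The first three terms are the cost of one ordinary interior-point iteration. They dominate
when $m\ge n^{5/4}$. For smaller $m$, the last term exceeds them by a factor of at most
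$\min\{m,n\}^{1/3}$.

\section{Conclusion}
\label{sec:conclusion}

We have shown that the HSD central path of any SDP can be followed in the wide long-step
neighborhood with polylogarithmically many factorizations per digit of accuracy, each used
for $\widetilde O((m\min\{m,n\})^{1/3})$ back-solves. This removes the polynomial
dependence on the dimension from the factorization bounds of \cite{YY,NT,LT}. Unless
$m=n^{2-o(1)}$, the number of back-solves is also polynomially smaller than the bound of
\cite{YY}.

The result concerns these two counts, and we claim no improvement over the running times
obtained with fast matrix multiplication. For $m>n^{3/4}$, our back-solve bound is larger
than that of a short-step method, which pays for it with $\widetilde O(\sqrt n)$
factorizations per digit. The constants and logarithmic factors are large, and we have not
tested the method numerically.

We have proved no lower bound. A natural next question is whether
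$\widetilde O(\sqrt m)$ back-solves per digit suffice with the same number of
factorizations.

\appendix
\section{Proofs of the Auxiliary Lemmas}

\subsection{Square Roots of Gradients}
\label{app:root}

\begin{proof}[Proof of Lemma~\ref{lem:root}]
For $s\ge1/2$ we have $0<\varphi''(s)\le(p+1)x(s)/s\le4p\,x(s)$. Let $s,s'\ge1/2$, and let
$\mathcal J$ be the interval between $x(s)$ and $x':=x(s')$. The substitution $\xi=x(r)$
gives
\begin{align*}
 \varphi(s)-\varphi(s')-\varphi'(s')(s-s')
 &=\int_{s'}^s\bigl(x'-x(r)\bigr)\,dr
 \ge\frac1{4p}\int_{\mathcal J}\frac{|x'-\xi|}\xi\,d\xi\\
 &\ge\frac1{4p}\int_{\mathcal J}\frac{|\sqrt{x'}-\sqrt\xi|}{\sqrt\xi}\,d\xi
 =\frac{\bigl(\sqrt{x(s)}-\sqrt{x'}\bigr)^2}{4p}.
\end{align*}
Now take spectral decompositions $U=\sum_as_aw_aw_a^T$ and
$U'=\sum_bs_b'w_b'(w_b')^T$. For any scalar functions $\phi_1,\phi_2$,
\[
 \tr[\phi_1(U)\phi_2(U')]=\sum_{a,b}(w_a^Tw_b')^2\phi_1(s_a)\phi_2(s_b').
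\]
Multiply the scalar inequality for $(s_a,s_b')$ by $(w_a^Tw_b')^2$ and sum over $a$ and
$b$.
\end{proof}

\subsection{Sampling the Leverage Matrix}
\label{app:sample}

We use two inequalities from \cite[Theorems~1.2 and~1.3]{Tropp} for symmetric matrices of
order $\nu$. If $\xi_a$ are independent uniform signs and $\sum_aA_a^2\preceq vI$, then
\[
 \Pr\Bigl\{\Bigl\lVert\sum_a\xi_aA_a\Bigr\rVert_\op\ge t\Bigr\}\le2\nu e^{-t^2/(2v)}.
\]
If $E_1,\ldots,E_N$ are independent, have mean zero, and satisfy $\norm{E_l}_\op\le a$,
then
\[
 \Pr\Bigl\{\Bigl\lVert\sum_lE_l\Bigr\rVert_\op\ge t\Bigr\}\le2\nu e^{-t^2/(8Na^2)}.
\]

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Assume $\bar Y_i=I$. A sample has the form $U=\G(z)=\sum_a\xi_aA_a$ with
$A_a=\G(L^{-T}e_a)$. By \eqref{eq:Lambda},
$\mathbb E\,U^2=\sum_aA_a^2=\Lambda_i\preceq2I$. Hence $\norm U_\op^2\le2M$ always, and
the first inequality gives
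\[
 \Pr\{\norm U_\op^2>8p\}\le2\nu e^{-2p}.
\]
Replace $U^2$ by zero on this event. The mean changes by at most $4M\nu e^{-2p}\le1/4$ in
the spectral norm. Apply the second inequality to the centered truncated samples, with
$N=\eta^{-3}=10^6p^3$, $a=8p$, and $t=N/4$. The average of the truncated samples is within
$1/4$ of its mean, except with probability at most $2\nu e^{-100p}$. Some sample is
truncated with probability at most $2\nu Ne^{-2p}$. By \eqref{eq:p}, these two
probabilities sum to at most $2^{-p}$.
\end{proof}

\end{document}
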